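# Open Weak CAD with Linearly Many Resultants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection operator Hp of open weak CAD takes gcds over all orders of elimination, which costs $(n-1)2^{n-2}$ resultants in $n$ variables. It is shown that for every polynomial, after a general linear change of coordinates, a three-term recurrence yields the same projection factors with $3n-5$ resultants. The recurrence gives a correct open sample in any coordinates. The sample has at most $2d^{n(n+1)/2}$ points if the coordinates are general and the input has degree $d\ge2$ and is nonsingular, also at infinity.

The recurrence eliminates variables in overlapping pairs, whereas the known algorithm HpTwo uses disjoint pairs. For a general polynomial of fixed degree $d\ge3$, the last projection polynomial of HpTwo is shown to have $2^{3^{n/2+O(\sqrt n)}}$ distinct complex roots. For such inputs, every scheme of Brown projections and gcds with at most $(2-\varepsilon)n$ projections is doubly exponential.

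## 1. Introduction

This paper asks how many projection orders an open weak CAD needs, answers the question up to a constant factor in general coordinates, and measures the loss caused by the shortcut used in practice. We begin with the background.

Cylindrical algebraic decomposition (CAD) eliminates one variable at a time, and each step may square the degree (Collins, 1975; Brown, 2001). Many of the resulting factors depend on the order of elimination. Han, Dai and Xia (2014) proposed removing them by gcds over different orders. Han, Dai, Hong and Xia (2017), cited below as [HDHX], developed this idea into open weak CAD.

Their operator Hp visits every subset of the eliminated variables. They therefore also suggest applying it to consecutive blocks of variables, and their program HpTwo uses blocks of size two. Fewer orders make the projection cheaper but leave more factors. We prove three results about this trade-off.

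1. **Overlapping pairs lose nothing.** For every $f$ in general coordinates, the recurrence
$$s_{j-1}=\gcd\big(\mathrm{Bp}(s_j,[x_j]),\ \mathrm{Bp}(s_{j+1},[x_j,x_{j+1}])\big)$$
produces exactly the irreducible factors of Hp (Theorem 4.2). Here Bp is Brown's projection.
2. **Disjoint pairs lower the base of the double exponent from $2$ to exactly $\sqrt3$**, for general $f$ of fixed degree at least three (Theorem 6.2 and Corollary 7.4). No fixed block size avoids doubly exponential growth.
3. **About two resultants per variable are necessary** to avoid that growth on those inputs, for any scheme built from Bp and gcd (Corollary 7.5).

The table shows the outcome for general $f$ of fixed degree $d\ge3$. In it, $N$ is the number of distinct complex roots of the last projection polynomial.

| Projection | Resultants | $\log_2N$ |
|---|---|---|
| Bp | $n-1$ | $2^{n+O(\sqrt n)}$ |
| HpTwo | at most $2n-2$ | $3^{n/2+O(\sqrt n)}$ |
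| Overlapping pairs | $3n-5$ | $O(n)$ |
| Hp | $(n-1)2^{n-2}$ | the same as for overlapping pairs |

Closest to this work are the two papers above and Han (2016), who identifies Hp with the discriminant for generic ternary forms and conjectures this for all generic forms. Han, Dai and Xia (2014, Remark 10) announce that one may use only some of the orders. They do not say which choices preserve the output.

Twice iterated discriminants were factored by Busé and Mourrain (2009) and Lazard and McCallum (2009). Davenport et al. (2024) study spurious factors under equational constraints. F. Brown (2009) uses intersections over elimination orders for Feynman integrals. The doubly exponential lower bounds of Davenport and Heintz (1988) and Brown and Davenport (2007) concern cylindrical decompositions of special inputs, and do not cover gcd projections.

Section 2 states the problem, and Section 3 collects known results. Section 4 presents the recurrence, and Section 5 applies it to open samples. Sections 6 and 7 bound block projections from above and below. Section 8 gives examples.

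## 2. Problem: Fewer projection orders

For a nonzero polynomial $g$, let $\bar g$ be its squarefree part and put $\delta(g)=\deg\bar g$. Constant factors are ignored throughout.

**Definition 2.1** (Projection operators, [HDHX]). If $g$ involves $z$, put $\mathrm{Bp}(g,[z])=\mathrm{Res}(\bar g,\partial\bar g/\partial z,z)$. Otherwise put $\mathrm{Bp}(g,[z])=\bar g$. A list of variables is eliminated from left to right. For a set $J$ of variables, define
$$\mathrm{Hp}(g,\emptyset)=g,\qquad \mathrm{Hp}(g,J)=\gcd_{z\in J}\ \mathrm{Bp}\big(\mathrm{Hp}(g,J\setminus\{z\}),[z]\big).$$

**Definition 2.2** (Block projection). Let $n=j_0>j_1>\dots>j_h=1$, with block sizes $b_i=j_{i-1}-j_i$. The block projection of $f$ is given by
$$t_n=f,\qquad t_{j_i}=\mathrm{Hp}\big(t_{j_{i-1}},\{x_{j_i+1},\dots,x_{j_{i-1}}\}\big).$$

In HpTwo all blocks have size two, except that the last may have size one. At a skipped level it uses $t_{j-1}=\mathrm{Bp}(t_j,[x_j])$. Over a sample point $\alpha\in\mathbb R^{j-1}$ it takes one point in each open interval cut out by the real roots of $t_j(\alpha,x_j)$. Its output therefore has more points than $t_1$ has real roots, and at most $\prod_j(\delta(t_j)+1)$ points.

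**Definition 2.3.** A statement holds for $f$ *in general coordinates* if it holds for $f(Ax)$ for all $A$ in a nonempty Zariski open subset of $GL_n$. It holds for *general $f$ of degree $d$* if it holds on a nonempty Zariski open set of polynomials of degree at most $d$.

**Problem.** Meet the following specification with as few resultants as possible.

- **In:** a nonconstant $f\in\mathbb R[x_1,\dots,x_n]$ in general coordinates, with $n\ge2$.
- **Out:** $s_1,\dots,s_{n-1}$, where $s_j$ has the same irreducible factors as $\mathrm{Hp}(f,\{x_{j+1},\dots,x_n\})$.

## 3. Preliminaries

Let $\pi_j$ be the projection onto the first $j$ coordinates. An *open sample* of $f$ is a finite set meeting every connected component of $f\ne0$ in $\mathbb R^n$.

**Definition 3.1** ([HDHX]). Let $p,q\in\mathbb R[x_1,\dots,x_j]$ be nonzero. Then $f$ is *open weak delineable (OWD) over $p$ w.r.t. $q$* if the following holds. For all components $S$ of $p\ne0$ and $U$ of $f\ne0$, the set $S\setminus\{q=0\}$ is contained in $\pi_j(U)$ or disjoint from it. We omit $q$ when $q=1$.

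**Theorem 3.2** ([HDHX, Section 4]).

1. A polynomial is OWD over each of its iterated Brown projections.
2. Suppose $f$ is OWD over $p$ w.r.t. $q$, and $p$ is OWD over a polynomial $p'$ in fewer variables. Then $f$ is OWD over $p'$ w.r.t. any nonzero coefficient of $q$ in the eliminated variables.
3. Suppose $f$ is OWD over $p_i$ w.r.t. $q_i$ in $\mathbb R^j$ for $i=1,2$. Then $f$ is OWD over $p=\gcd(p_1,p_2)$ w.r.t. $q_1p_1/p$.

For a point $p$ of a reduced complex plane curve, write $\mu_p$ for the Milnor number and $m_p$ for the multiplicity. Write $I_p$ for the local intersection number.

**Theorem 3.3.**

1. (Teissier's lemma; see Greuel et al., 2007.) At a point $p=(y_0,z_0)$ of a reduced curve $g=0$ with no vertical component, $I_p(g,g_z)=\mu_p+I_p(g,y-y_0)-1$.
2. Consider a holomorphic one-parameter deformation of an isolated plane curve singularity $p$. Suppose that on each nearby curve, the Milnor numbers of the singular points near $p$ add up to $\mu_p$. Then there is only one such point (Lê, 1973; Lazzeri, 1973), and its multiplicity is $m_p$ (Lê and Ramanujam, 1976; see Greuel et al., 2007).

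**Theorem 3.4** (Lovász, 1977). Suppose that, in a finite family of two-dimensional subspaces of $\mathbb R^m$, any $\nu\ge1$ members span a space of dimension at least $\nu+1$. Then a generic hyperplane cuts them in linearly independent lines.

We next describe Bp without coordinates. Let $V=\mathbb C^n$, and let $H\subset L$ be subspaces with $\dim L/H=1$. The fibres of $V/H\to V/L$ are lines. For a hypersurface $Y\subset V/H$, possibly empty, let $B_L(Y)\subset V/L$ be the set of fibres that lie in $Y$ or meet $Y$ in fewer points than a general fibre does.

**Lemma 3.5.** If $g$ defines $Y$, then the Brown projection of $g$ along $L/H$ defines $B_L(Y)$ and has degree at most $\delta(g)^2$. If $Y\subseteq Y'$, then $B_L(Y)\subseteq B_L(Y')$.

*Proof.* The projection is nonzero at $\beta$ exactly when $\bar g(\beta,z)$ is nonzero and has $\deg_z\bar g$ distinct roots. This property passes to the factors of $\bar g$. The degree bound is the usual one for resultants. ∎

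A point of an irreducible variety is *generic* over a countable field $K\subset\mathbb C$ if it lies in no proper subvariety defined over $K$. We use the following standard facts about the spaces of matrices, tuples and flags below.

- Two generic points are conjugate under $\mathrm{Aut}(\mathbb C/K)$.
- A constructible property over $K$ that holds at a generic point holds on a nonempty Zariski open set. The degrees of projection polynomials, and inclusions between their complex zero sets, are constructible in the input.
- If a hypersurface is fixed by $\mathrm{Aut}(\mathbb C/K)$, then its components are defined over $\overline K$.
- If $(a,a')$ is a generic point of a product, then $\overline{K(a)}\cap\overline{K(a')}=\overline K$. A hypersurface defined over both fields is thus defined over $\overline K$.

## 4. Overlapping Pairs: Properties and Algorithm

**Algorithm 1** (Projection by overlapping pairs).

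- **In:** a nonconstant $f\in\mathbb R[x_1,\dots,x_n]$.
- **Out:** $s_j\in\mathbb R[x_1,\dots,x_j]$ for $1\le j\le n$.

1. Put $s_n=f$ and $s_{n-1}=\mathrm{Bp}(f,[x_n])$.
2. For $j=n-1,\dots,2$, put
$$s_{j-1}=\gcd\big(\mathrm{Bp}(s_j,[x_j]),\ \mathrm{Bp}(s_{j+1},[x_j,x_{j+1}])\big).$$

The algorithm uses $3n-5$ Brown projections and $n-2$ gcds. To compare it with Hp, we first show that Hp keeps exactly those components that do not move with the coordinates.

Let $K$ be the field generated by the coefficients of $f$, and let $A$ be generic over $K$. Denote the columns of $A$, from last to first, by $v_1,\dots,v_n$. Eliminating $x_{n+1-i}$ from $f(Ax)$ means projecting along $v_i$.

For $k<n$, let $Y(v_1,\dots,v_k)\subset V/\langle v_1,\dots,v_k\rangle$ be the complex zero set of the corresponding Hp. By Lemma 3.5, it depends only on $f$ and these $k$ vectors. For a subspace $L$, let $K_L$ be the algebraic closure of its field of definition over $K$.

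**Proposition 4.1.** For generic tuples, $Y(v_1,\dots,v_k)$ depends only on $L=\langle v_1,\dots,v_k\rangle$. Denote it by $Y_L$.

Suppose $k\ge2$. For a hyperplane $H\subset L$ spanned by $k-1$ of the vectors, put $E_H=B_L(Y_H)$. Then:

1. $Y_L$ is the union of the components of $E_H$ that are defined over $K_L$.
2. If $H\ne H'$ are two such hyperplanes, every common component of $E_H$ and $E_{H'}$ lies in $Y_L$.

*Proof.* We use induction on $k$. The cases $k\le1$ follow from Lemma 3.5.

Let $k\ge2$. Since $nk=k(n-k)+k^2$, counting transcendence degrees shows that $(v_1,\dots,v_k)$ is a generic point of $L^k$ over $K_L$. Hence $H$ is a generic hyperplane of $L$ over $K_L$, and $(H,H')$ is a generic pair.

By induction, $\gamma(E_H)=E_{\gamma H}$ for every $\gamma\in\mathrm{Aut}(\mathbb C/K_L)$. This has two consequences. First, the components of $E_H$ are defined over $\overline{K_L(H)}$. Second, the union $F_L$ of the components defined over $K_L$ is the same for every generic $H$, so it depends only on $L$.

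A common component of $E_H$ and $E_{H'}$ is defined over $\overline{K_L(H)}\cap\overline{K_L(H')}=K_L$, so it lies in $F_L$. By definition, $Y(v_1,\dots,v_k)$ is the union of the components common to all $k$ hypersurfaces $E_H$. It therefore equals $F_L$. ∎

Part 2 does not by itself justify Algorithm 1, which never computes $Y_{H'}$. The algorithm uses a larger hypersurface in its place. We now show that the extra components disappear in the gcd.

**Theorem 4.2** (Correctness). For every nonconstant $f$ in general coordinates and every $1\le j<n$, the polynomials $s_j$ and $\mathrm{Hp}(f,\{x_{j+1},\dots,x_n\})$ have the same irreducible factors.

*Proof.* It suffices to treat generic $A$. We show by induction on $k$ that $s_{n-k}$ defines $Y_L$, where $L=\langle v_1,\dots,v_k\rangle$. This is clear for $k\le1$. For $k\ge2$, put
$$G=\langle v_1,\dots,v_{k-2}\rangle,\qquad H=G+\langle v_{k-1}\rangle,\qquad H'=G+\langle v_k\rangle.$$
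By induction, the two arguments of the gcd define
$$E_H=B_L(Y_H)\qquad\text{and}\qquad E'=B_L\big(B_{H'}(Y_G)\big).$$
Since $Y_{H'}\subseteq B_{H'}(Y_G)$, Lemma 3.5 gives $Y_L\subseteq E_{H'}\subseteq E'$. We also have $Y_L\subseteq E_H$.

Conversely, let $C$ be a common component of $E_H$ and $E'$, and put $K'=\overline{K_L(G)}$. The pair $(H,H')$ is generic over $K_L$, and $G=H\cap H'$. So over $K'$ it is a generic pair in the pencil of hyperplanes of $L$ containing $G$.

As a component of $E_H$, the hypersurface $C$ is defined over $\overline{K'(H)}$. By Proposition 4.1, $E'$ depends only on $G\subset H'\subset L$, so $C$ is also defined over $\overline{K'(H')}$. Thus $C$ is defined over $K'$.

Choose $\gamma\in\mathrm{Aut}(\mathbb C/K')$ with $\gamma H=H'$. Then $C=\gamma C$ is a component of $\gamma(E_H)=E_{H'}$. Proposition 4.1(2) now gives $C\subseteq Y_L$. ∎

## 5. Application: Open Sample

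We lift as in [HDHX, Section 5], avoiding the factors that the gcds discard. Put
$$q_n=1,\qquad q_{j-1}=\mathrm{lc}(q_j,x_j)\cdot\mathrm{Bp}(s_j,[x_j])/s_{j-1}.$$

**Algorithm 2** (Open sample). Run Algorithm 1, and start from the single point of $\mathbb R^0$. For $j=1,\dots,n$, extend each current point $\alpha$ by one number from each open interval cut out by the real roots of $s_j(\alpha,x_j)$. Choose these numbers away from the roots of $q_j(\alpha,x_j)$.

**Theorem 5.1.** For every nonconstant $f$, in any coordinates, $f$ is OWD over $s_j$ w.r.t. $q_j$, and Algorithm 2 returns an open sample of $f$.

*Proof.* The first statement is trivial for $j=n$, and it is Theorem 3.2(1) for $j=n-1$. Suppose it holds for $j$ and $j+1$. Parts (1) and (2) of that theorem apply to both arguments of the gcd defining $s_{j-1}$. For the first argument we take the coefficient $\mathrm{lc}(q_j,x_j)$. Part (3) then gives the statement for $j-1$.

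If $s_{j-1}q_{j-1}$ is nonzero at $\alpha$, then so are $\mathrm{Bp}(s_j,[x_j])$ and $\mathrm{lc}(q_j,x_j)$. Hence $(s_jq_j)(\alpha,x_j)$ is a nonzero polynomial, and the lifting is well defined.

Let $U$ be a component of $f\ne0$, and suppose a sample point $\alpha$ lies in $\pi_{j-1}(U)$. Since $\pi_j(U)$ is open, it contains a point $(\alpha,a)$ where $s_jq_j\ne0$. The sample point chosen in the interval containing $a$ lies in the same component of $s_j\ne0$, and $q_j$ is nonzero there. So it lies in $\pi_j(U)$. Induction on $j$ finishes the proof. ∎

Call $f$ of degree $d$ *nonsingular* if $f$ and $\nabla f$ have no common complex zero, and the top-degree form $f_d$ has no critical point other than $0$. A general $f$ is nonsingular. The next proof combines Proposition 4.1 with the classical construction of Lefschetz pencils.

**Theorem 5.2.** Let $f$ be nonsingular of degree $d\ge2$, in general coordinates. Then $\delta(s_j)\le d(d-1)^{n-j}$. All projection polynomials in Algorithm 2, and all $q_j$, have degree at most $d^{4n}$. The sample has at most $2d^{n(n+1)/2}$ points.

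*Proof.* Let $L$ be generic of dimension $k$, with $1\le k<n$. For $\beta\in V/L$, restrict $f$ to the coset $\beta$ and homogenize. This gives a hypersurface $X_\beta\subset\mathbb P^k$. Let $\Delta_L(\beta)$ be its discriminant.

By Bertini's theorem, $f_d|_L$ is nonsingular, so every $X_\beta$ is smooth along the hyperplane at infinity and transversal to it. Generic smoothness then gives $\Delta_L\not\equiv0$.

The coefficients accompanying the $i$-th power of the homogenizing variable have degree at most $i$ in $\beta$. With these weights the discriminant is isobaric of weight $d(d-1)^k$. Hence $\deg\Delta_L\le d(d-1)^k$.

We claim that $\Delta_L$ vanishes on $Y_L$. This is clear for $k=1$. Let $k\ge2$, and suppose the claim fails for $L$ but holds in dimension $k-1$. By Proposition 4.1(1), there is a $K_L$-point $\beta\in Y_L$ with $\Delta_L(\beta)\ne0$.

Then $X_\beta$ is smooth. Its dual is a hypersurface of degree $d(d-1)^{k-1}$, and the dual misses the point representing the hyperplane at infinity. The hyperplanes parallel to $H$ form a line through that point, and this line is generic over $K_L$. So exactly $d(d-1)^{k-1}$ of them are tangent to $X_\beta$.

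Thus the fibre over $\beta$ meets $\{\Delta_H=0\}$ in finitely many points, and in at least $\deg\Delta_H$ of them. Therefore
$$\beta\notin B_L(\{\Delta_H=0\})\supseteq E_H\supseteq Y_L,$$
a contradiction. This proves the claim and the bound on $\delta(s_j)$.

Each projection polynomial comes from some $s_j$ by at most two Brown projections, so its degree is at most $d^{4n}$. Also $\deg q_j\le\sum_i\delta(s_i)^2\le d^{4n}$. Finally, the number of points is at most $\prod_{k=0}^{n-1}\big(d(d-1)^k+1\big)\le 2d^{n(n+1)/2}$. ∎

## 6. Application: An Upper Bound for HpTwo

After its first block, HpTwo restarts from a polynomial that is usually very singular. We therefore need a bound that allows arbitrary singularities.

**Proposition 6.1.** Let $g$ have degree $D$ in $j\ge3$ variables, and suppose its top-degree form is squarefree. In general coordinates,
$$\delta\big(\mathrm{Hp}(g,\{x_{j-1},x_j\})\big)\le D(D-1)^2 .$$

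*Proof.* We may assume $D\ge2$. Use the notation of Section 4 for $g$, with $\dim L=2$. Take coordinates $u$ on $V/L$ and $(y,z)$ on $L$, with $H$ as the $z$-axis. The top form restricts to a squarefree binary form on $L$. So every curve $C_u=\{g(u,y,z)=0\}$ is reduced of degree $D$.

*The total Milnor number.* The top forms of $g_y$ and $g_z$ in $(y,z)$ are coprime and independent of $u$. Hence $\mathbb C[u,y,z]/(g_y,g_z)$ is free of rank $(D-1)^2$ over $\mathbb C[u]$. Let $\chi(u,T)$ be the characteristic polynomial of multiplication by $g$. Its roots are the critical values of $g(u,\cdot,\cdot)$, counted with Milnor numbers.

The critical points have size $O(1+|u|)$, so the critical values have size $O((1+|u|)^D)$. Every coefficient of $\chi$ thus has degree at most $D(D-1)^2$. Let $e(u)$ be the coefficient of the lowest power of $T$ that occurs. Then the sum of the Milnor numbers of $C_u$ is constant on $e\ne0$.

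It suffices to show that $e$ vanishes on $Y_L$. If it does not, Proposition 4.1(1) gives a $K_L$-point $\beta\in Y_L$ with $e(\beta)\ne0$. We show that $\beta\notin E_H$, which is a contradiction.

*The roots over $\beta$.* The polynomial $R(u,y)=\mathrm{Res}(g,g_z,z)$ defines $Y_H$, and its leading coefficient in $y$ is constant. The multiplicity of a root $y_0$ of $R(u,y)$ is the sum of $I_p(g,g_z)$ over the points $p\in C_u$ on the line $y=y_0$.

In characteristic zero, all but finitely many lines meet $C_\beta$ transversally away from at most one point $p$. At that point the line is either a simple tangent, or $p$ is singular and the intersection number is $m_p$. Since $H$ is generic over $K_L$, all vertical lines are of this kind. By Theorem 3.3(1), each multiple root of $R(\beta,y)$ comes from one singular point $p$ and has multiplicity $\mu_p+m_p-1$.

*No root splits.* Move $u$ slightly along a general line through $\beta$. The singular points of $C_u$ lie near those of $C_\beta$. Near each $p$, their Milnor numbers add up to at most $\mu_p$. The total is constant, so equality holds at each $p$.

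By Theorem 3.3(2), $C_u$ has a point near $p$ with the same Milnor number and multiplicity. By Theorem 3.3(1), it gives a root of $R(u,y)$ of multiplicity at least $\mu_p+m_p-1$. Hence $R(\beta,y)$ has as many distinct roots as a general $R(u,y)$. This means $\beta\notin E_H$. ∎

**Theorem 6.2.** For general $f$ of degree $d\ge2$, HpTwo satisfies $\delta(t_1)\le d^{3^{n/2}}$ and returns at most $d^{4\cdot3^{n/2}}$ points.

*Proof.* Let $f$ be generic over $\mathbb Q$, with homogenization $F(x_0,\dots,x_n)$. Projecting $F$ gives forms $T_j$ that dehomogenize to the $t_j$. Fix $j\ge3$ with $n-j$ even.

A linear change $A$ of $x_0,\dots,x_j$ commutes with the steps producing $T_j$. If $A$ is chosen generically over the coefficients of $F$, then $F\circ A$ is again generic. So constructible properties obtained after such a change already hold for $F$.

Take first $A\in GL_{j+1}$. A general hyperplane section of a reduced hypersurface is reduced, so the top form of $\bar t_j$ is squarefree. Next take $A\in GL_j$, acting on $x_1,\dots,x_j$. Proposition 6.1 gives $\delta(t_{j-2})\le\delta(t_j)^3$.

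Together with Lemma 3.5, this yields
$$\delta(t_{n-2i})\le d^{3^i},\qquad \delta(t_{n-2i-1})\le d^{2\cdot3^i}.$$
Each exponent is at most $3^{n/2}$, and their sum is at most $2\cdot3^{n/2}$. Since $d^a+1\le d^{2a}$ for $a\ge1$, both bounds follow. ∎

## 7. Disjoint Blocks: Lower Bounds

A block of size $b$ cannot remove the factor created where $b+1$ branches of a hypersurface meet, because every order within the block finds it. We construct a cubic for which these factors multiply from block to block. The first lemma keeps them distinct.

Fix $1\le i_0\le r$. Let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$. Let $\phi_1,\dots,\phi_r$ be linear forms on it whose coefficients are algebraically independent over $\mathbb Q$.

Split $\{0,\dots,r\}$ into classes $S^r_1,\dots,S^r_r$, where $S^r_{i_0}$ has two elements and the others have one. Put $\xi_\sigma=e_\sigma$. For $j=r,\dots,2$ and $1\le i<j$, define
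$$S^{j-1}_i=S^j_i\times S^j_{i+1},\qquad \xi_{(\sigma,\tau)}=\phi_j(\xi_\tau)\,\xi_\sigma-\phi_j(\xi_\sigma)\,\xi_\tau .$$
The vectors of level $j$ depend only on $\phi_{j+1},\dots,\phi_r$, and these forms vanish on them.

Call a set of elements of one level *admissible* if it has at most one element in each class, except that one class may contribute two.

**Lemma 7.1.** The vectors of an admissible set are linearly independent. If the set has level $j$ and $\nu\le j$ elements, then any $\nu$ of $\phi_1,\dots,\phi_j$ have nonzero determinant on these vectors.

*Proof.* The first statement is clear at level $r$. Assume it at level $j$. An element $(\sigma,\tau)$ of level $j-1$ gives a plane $\langle\xi_\sigma,\xi_\tau\rangle$, and $\xi_{(\sigma,\tau)}$ spans its intersection with $\ker\phi_j$. Subsets of admissible sets are admissible. By Theorem 3.4, it suffices to show that the planes of an admissible set of size $\nu$ span at least $\nu+1$ dimensions.

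Let $i$ be the index of the doubled class, or of any class in use if none is doubled. From the members in class $i$, select components as follows. If there is one member, take both its components. If there are two, take two distinct components in one of $S^j_i,S^j_{i+1}$ and one component in the other.

From each member in a class of smaller index, take the first component. From each member in a class of larger index, take the second. We obtain an admissible set of level $j$ with $\nu+1$ elements, as required.

The second statement follows because $\phi_1,\dots,\phi_j$ are generic over the vectors of level $j$. ∎

Let $\mathcal P$ be the space of real polynomials of degree at most $d$ in $n$ variables. Let $(g_w)_{w\in\mathcal P}$ be any family of nonzero polynomials in a set of variables containing $x_1$.

A *sheet* of the family is a germ of a real analytic function $c(w,x)$, at a zero with $w=0$, such that $\partial c/\partial x_1\ne0$ and $c(w,x)=0$ implies $g_w(x)=0$. We identify sheets with the same zero set. Conditions on derivatives refer to the base point.

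**Lemma 7.2.** Let $z\ne x_1$ be one of the variables.

1. If $c$ is a sheet of $g_w$ with $c_z=0$ and $c_{zz}\ne0$, then its critical value $c^*$ with respect to $z$ is a sheet of $\mathrm{Bp}(g_w,[z])$.
2. Let $c,c'$ be sheets of $g_w$ at the same point, with $c_zc'_z\ne0$ and $\partial(c,c')/\partial(x_1,z)\ne0$. Then the projection of $\{c=c'=0\}$ along $z$ is a sheet of $\mathrm{Bp}(g_w,[z])$.
3. A common sheet of several families is a sheet of their gcd.

*Proof.* In (1), we have $c=c^*+\text{unit}\cdot(z-\zeta)^2$, where $\zeta$ is the critical point, and $\partial c^*/\partial x_1\ne0$. In (2), the sheets are graphs $z=\theta$ and $z=\theta'$, with $\partial(\theta-\theta')/\partial x_1\ne0$.

Fix $w$. In both cases, each point of the new hypersurface is a limit of points over which $g_w$ has two distinct zeros with a common limit. By Rolle's theorem, $\bar g_w$ and $\partial\bar g_w/\partial z$ both vanish at that limit. So the Brown projection vanishes at the point.

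For (3), fix $w$ again. The cofactors of the gcd vanish simultaneously only in codimension at least two. So the gcd vanishes on a dense subset of the smooth hypersurface $c(w,\cdot)=0$, and hence on all of it. ∎

**Theorem 7.3.** Let $d\ge3$, and consider any block projection. Suppose $r=j_a$ satisfies $\binom{n-r}2\ge r+1$, and put $\Pi=\prod_{i>a}(b_i+1)$. Then $t_1$ has at least $2^{\Pi/r}$ distinct real roots for all $f$ in a nonempty Euclidean open subset of $\mathcal P$. Consequently, $\delta(t_1)\ge2^{\Pi/r}$ for general $f$ of degree $d$.

*Proof.* Put $k=n-r$, and write $y_1,\dots,y_k$ for the last $k$ variables. Choose distinct points $p_0,\dots,p_r\in\{0,1\}^k$, each with exactly two ones. Let $\psi_i(y)$ be the product of the two variables that equal one at $p_i$. Then $\psi_i$ is one at $p_i$ and zero at the other chosen points. Define the cubic
$$f_0=\sum_{l=1}^k(3y_l^2-2y_l^3)-2+\sum_{i=0}^r\psi_i(y)\sum_{l=1}^r\phi_l(e_i)\,x_l .$$
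We project $f=f_0+w$ for small $w\in\mathcal P$.

*Step 1: eliminating $y$.* At $(0,p_i)$, the cubic $f_0$ and its gradient in $y$ vanish. Its Hessian in $y$ is diagonal with entries $\pm6$, and $\partial f_0/\partial x_1=\phi_1(e_i)\ne0$.

So near this point we may take the critical value of $f$ with respect to any subset of the $y_l$. The result is independent of their order. By Lemma 7.2(1), (3) and Definition 2.1, these critical values are sheets at every stage.

Thus $t_r$ has sheets $c_0,\dots,c_r$ at the origin. Their linear parts are $\omega(e_0),\dots,\omega(e_r)$, where
$$\omega(\xi)=\sum_{i=0}^r\xi^{(i)}\,w(0,p_i)+\sum_{l=1}^r\phi_l(\xi)\,x_l\qquad\text{for }\xi=(\xi^{(0)},\dots,\xi^{(r)}).$$
Taking $w=\psi_i$ shows that $\omega$ is injective.

*Step 2: one further block.* Let the block go from level $j\le r$ to level $j-b$. Suppose we have subsets $\tilde S^j_i\subseteq S^j_i$ such that each $\sigma$ in them gives a sheet $c_\sigma$ of $t_j$ at the origin, with linear part $\omega(\xi_\sigma)$. At level $r$ we take $\tilde S^r_i=S^r_i$.

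Choose $\sigma_l\in\tilde S^j_{i+l}$ for $0\le l\le b$. Let $I\subseteq\{0,\dots,b\}$ be a nonempty interval, and let $J$ be a set of $|I|-1$ variables of the block. Define $\Sigma(I,J)$ as the projection along $J$ of
$$\{c_{\sigma_l}=0\ \text{ for all } l\in I\}.$$
By Lemma 7.1, every square minor of the Jacobian of $c_{\sigma_0},\dots,c_{\sigma_b}$ in $x_1,\dots,x_j$ is nonzero. Hence $\Sigma(I,J)$ is a smooth hypersurface. Its linear part is the combination of the $\omega(\xi_{\sigma_l})$, $l\in I$, that is free of the variables in $J$. This combination is unique up to a scalar. It involves every $l\in I$ and every remaining variable among $x_1,\dots,x_j$.

We claim that $\Sigma(I,J)$ is a sheet of $\mathrm{Hp}(t_j,J)$, and use induction on $|J|$. Let $z\in J$, and obtain $I'$ and $I''$ by deleting the last and the first element of $I$, respectively. The equations indexed by $I'\cap I''$ determine the variables in $J\setminus\{z\}$. So
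$$\Sigma(I',J\setminus\{z\})\cap\Sigma(I'',J\setminus\{z\})$$
projects along $z$ onto $\Sigma(I,J)$.

The two linear parts are independent. Their minor in $(x_1,z)$ is nonzero, since otherwise the minor indexed by $I$ and $J\cup\{x_1\}$ would vanish. Lemma 7.2(2) therefore applies for every $z\in J$, and Lemma 7.2(3) proves the claim.

Now define $[\sigma]=\sigma$ and
$$[\sigma_0,\dots,\sigma_l]=\big([\sigma_0,\dots,\sigma_{l-1}],[\sigma_1,\dots,\sigma_l]\big).$$
The element $\tau=[\sigma_0,\dots,\sigma_b]$ lies in $S^{j-b}_i$ and determines the tuple. The vector $\xi_\tau$ is a nonzero combination of the $\xi_{\sigma_l}$, and $\phi_{j-b+1},\dots,\phi_j$ vanish on it. So the claim gives a sheet of $t_{j-b}$ with linear part $\omega(\xi_\tau)$. Let $\tilde S^{j-b}_i$ consist of all these $\tau$. Then
$$|\tilde S^{j-b}_i|=\prod_{l=0}^b|\tilde S^j_{i+l}|.$$

*Step 3: counting.* By this recursion, $\log_2|\tilde S^1_1|$ is the coefficient of $X^{i_0-1}$ in
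$$\prod_{i>a}(1+X+\dots+X^{b_i}).$$
This polynomial has $r$ coefficients, and their sum is $\Pi$. Choose $i_0$ so that the coefficient is at least $\Pi/r$.

Each $\sigma\in\tilde S^1_1$ gives a real root $x_1=\theta_\sigma(w)$ of $t_1$, analytic in $w$. By Lemma 7.1 and the injectivity of $\omega$, the germs $\theta_\sigma$ are pairwise different. Their values are therefore distinct on a nonempty open set of $w$.

Finally, $\delta(t_1)$ is constant on a nonempty Zariski open set, and that set meets the open set just found. ∎

**Corollary 7.4.** Fix $d\ge3$ and $b\ge1$. Suppose all blocks have size $b$, except possibly a shorter last one. For general $f$ of degree $d$,
$$\log_2\delta(t_1)\ge(b+1)^{n/b-O(\sqrt n)}.$$
For HpTwo, $\log_2\delta(t_1)=3^{n/2+O(\sqrt n)}$. On a nonempty Euclidean open set of inputs, HpTwo returns $2^{3^{n/2+O(\sqrt n)}}$ sample points.

*Proof.* Apply Theorem 7.3 with the least $a$ such that $n-j_a\ge\sqrt{2n}+1$. There remain $n/b-O(\sqrt n)$ full blocks. The upper bounds are Theorem 6.2. ∎

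The same argument covers other choices of orders. A *scheme* is a fixed sequence of steps producing polynomials labelled by subsets of $\{x_2,\dots,x_n\}$. It starts from $f$, with the empty label. Each step either applies Bp in a variable outside the label and adds that variable to the label, or takes the gcd of polynomials with the same label. The output has the full label. Hp, the projection phase of HpTwo, and Algorithm 1 are all schemes.

**Corollary 7.5.** Fix $d\ge3$ and $\varepsilon>0$. If a scheme uses at most $(2-\varepsilon)n$ Brown projections, then its output $g$ on general $f$ of degree $d$ satisfies
$$\log_2\delta(g)\ge2^{\varepsilon n-O(\sqrt n)}.$$

*Proof.* Each label size $1,\dots,n-1$ is reached by at least one projection. So at least $\varepsilon n-2$ sizes are reached by exactly one. At such a size the scheme has only one polynomial, and every polynomial with a larger label is computed from it.

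These labels form a chain. After renaming variables, the chain defines a block projection with at least $\varepsilon n-2$ blocks. By Lemma 3.5 and induction along the scheme, every irreducible factor of its $t_1$ divides $g$. Apply Theorem 7.3 with $a=\lceil\sqrt{2n}\rceil+1$, using $b_i+1\ge2$. ∎

## 8. Examples

**Example 8.1.** Let $f$ be the product of the five facet equations of a simplex in $\mathbb R^4$, in general coordinates. The polynomial $s_3$ defines the ten planes spanned by the projected triangles. The polynomials $s_2$ and $t_2$ both define the ten lines spanned by the projected edges.

HpTwo finishes with $t_1=\mathrm{Bp}(t_2,[x_2])$, which has 20 roots. Five come from the vertices, and fifteen from apparent crossings of the lines of disjoint edges. The crossings move with the directions of $x_3$ and $x_4$. Algorithm 1 removes them by going back to $s_3$, so $s_1$ has five roots.

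**Example 8.2.** For $n=20$, the definition of Hp calls for $4{,}980{,}736$ Brown projections. HpTwo uses 37. Algorithm 1 uses 55, and in general coordinates it returns the factors of Hp.

**Remark 8.3.** Theorems 4.2 and 5.2 hold for some integer matrices $A$, but we give no bound on their entries and no bit complexity. By Theorem 5.1, an unlucky choice of $A$ affects only the size of the output. Our comparisons are among projection methods: critical point methods need only $d^{O(n)}$ sample points (Basu et al., 1998).

Two questions remain open. We have no matching upper bound in Corollary 7.4 for $b\ge3$. Also, Theorem 5.2 and Corollary 7.5 place the number of resultants per variable needed for singly exponential degrees on general inputs between two and three, without determining it.
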